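# Undirected single source unsplittable flow without bottlenecks: the factor 2 for congestion is optimal unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single source unsplittable flow problem under the standard assumption that no demand exceeds the smallest capacity. Dinitz, Garg, and Goemans approximate the minimum congestion within a factor of 2. The classical lower bound is 3/2, and its proof uses directed edges. We show that, unless P = NP, the factor 2 cannot be improved, even in undirected graphs with uniform capacities, two demand values, and no costs.

The underlying result is exact. Fix integers $K\ge2$ and $p\ge1$, let all demands be $1$ or $K$, and let all capacities be $pK+1$. On feasible instances, Skutella's basic algorithm exceeds capacities by at most $K-1$. Unless P = NP, no polynomial-time algorithm achieves $K-2$. In contrast, if all capacities of the undirected graph are multiples of $K$, we achieve $\lfloor K/2\rfloor$.

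We also answer a question of Skutella. Unless P = NP, the minimum number of rounds cannot be approximated within any additive constant, and it has no asymptotic approximation scheme.

**Key words.** hardness of approximation – congestion – network flow – undirected graph – unsplittable flow

## 1. Introduction

**Problem definition, notation, and basics.** An instance consists of a graph $G=(V,E)$ with capacities $u_e>0$, a source $s$, and $k$ commodities. Commodity $i$ has a demand $d_i>0$ and is *located* at a sink $t_i\ne s$. An *unsplittable flow* chooses an $s$-$t_i$-path $P_i$ for every $i$. The *load* of an edge $e$ is $\sum_{i:e\in P_i}d_i$. Unless stated otherwise, $G$ is undirected, so traffic in both directions contributes to the load.

A flow, splittable or not, is *feasible* if no load exceeds the capacity of its edge. We write $\delta(T)$ for the set of edges with exactly one endpoint in $T\subseteq V$. The symbols $d_{\max}$, $d_{\min}$, and $u_{\min}$ denote the extreme demands and the smallest capacity. All instances that we construct satisfy the *no-bottleneck assumption* $d_{\max}\le u_{\min}$.

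We use the following known results. They apply to an undirected graph once its edges have been oriented along the given flow.

**Theorem 1.** *Let $f$ be a splittable flow satisfying all demands in a directed graph. The following can be computed in polynomial time.*

*a) If all demands are integers, an integral flow $g$ satisfying them with $0\le g(e)\le\lceil f(e)\rceil$ for all $e$.*

*b) (Dinitz, Garg, and Goemans [3]) An unsplittable flow with load at most $f(e)+d_{\max}$ on every edge $e$.*

*c) (Skutella [13, Corollary 2]) If the demands form a chain under divisibility and all values of $f$ are multiples of $d_{\min}$, an unsplittable flow with load at most $f(e)+d_{\max}-d_{\min}$ on every edge $e$. For given non-negative edge costs, it can be chosen to cost no more than $f$.*

**Optimization versions.** Kleinberg [8] proposed three objectives.

*Minimum congestion.* Minimize $\alpha\ge1$ such that some unsplittable flow has load at most $\alpha u_e$ on every edge $e$.

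*Minimum number of rounds.* Divide the commodities into as few groups as possible, each of which has a feasible unsplittable flow.

*Maximum routable demand.* Maximize the total demand of one such group.

**Known results.** Assume $d_{\max}\le u_{\min}$. After the first constant factors of Kleinberg [8] and of Kolliopoulos and Stein [9], Theorem 1 b) gave a 2-approximation for congestion. With a hard budget on the cost, Skutella [13] obtains the factor 3, and the factor 2 if the demands form a divisibility chain. Goemans conjectured that Theorem 1 b) holds without an increase in cost. Rybin refuted this in 2026 (see [7]), and Kumar and Swamy [10] have since proved relaxations of the conjecture.

Theorem 1 b) is tight relative to the splittable flow [3]. This leaves open whether another method could come closer to the unsplittable optimum. Table 1 lists the relevant lower bounds.

| | lower bound | graphs | $d_{\max}\le u_{\min}$ | needs costs |
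|---|---|---|---|---|
| Lenstra, Shmoys, Tardos [11] | $3/2$ | directed | yes | no |
| Skutella [13] | $(1+\sqrt5)/2$ | directed or undirected | no | no |
| Erlebach, Hall [5] | $2$ | directed | yes | yes, hard budget |
| this paper | $2$ | undirected | yes | no |

*Table 1. Lower bounds on the performance guarantee for congestion, assuming P ≠ NP.*

For the problem without costs and without bottlenecks, we know of no published bound above 3/2 in either kind of graph. That bound comes from scheduling with restricted assignment, where the threshold for estimating the optimum is strictly below 2. Svensson [14] estimates the optimal makespan within $33/17+\varepsilon$. Chakrabarty, Khanna, and Li [1] give an approximation algorithm with a ratio below 2 for two job sizes.

Kumar and Swamy [10] reduce directed to undirected instances for cost-preserving rounding. Shepherd and Vetta [12] prove polynomial hardness of the maximum routable demand in undirected graphs, using instances with bottlenecks.

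For the number of rounds, there is a 5-approximation [3], and an 8-approximation with a hard budget [13]. Skutella [13, Section 6] points out that the lower bound 2 concerns only instances with optimum 1. He raises the possibility of an algorithm that uses one round more than the optimum.

**Contribution of this paper.** Assuming P ≠ NP, we determine the approximability of congestion in undirected graphs with $d_{\max}\le u_{\min}$: the best possible ratio is 2. For every integer $p\ge1$, the best ratio under the stronger assumption $d_{\max}\le u_{\min}/p$ is $1+1/p$. Both statements follow from Theorem 3, which shows that Theorem 1 c) cannot be improved by a single unit on feasible instances. In particular, the improvements known for restricted assignment do not extend to flows.

Undirected graphs present a real obstacle to such a proof. Any edge provided for small commodities can also be used by large ones, in either direction. Moreover, small commodities can avoid an overloaded edge by traveling against the splittable flow. We show that this halves the additive error when the demands are $1$ and $K$ and the capacities are multiples of $K$ (Theorem 5).

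Our reduction therefore uses capacity $pK+1$. A nested family of cuts forces exactly $p$ large commodities across each auxiliary edge, in a prescribed direction. One more large commodity would exceed the capacity by $K-1$. The remaining unit of capacity is still available to small commodities.

Two ingredients come from earlier work. Encoding an assignment by the choice of a large commodity among parallel paths is the idea of Skutella's reduction [13, Section 6]. Using cliques as load constraints, together with Ramsey's theorem, is due to Chekuri and Khanna [2] in the context of vector scheduling. The new ingredient is the system of saturated cuts, which takes the place of edge directions, bottlenecks, and costs.

The same construction excludes an asymptotic approximation scheme for the number of rounds, unless P = NP (Theorem 4). We do not close the gap between 2 and 3 for congestion with a hard budget.

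**Organization of the paper.** Section 2 collects the coloring problems from which we reduce, and Section 3 describes the construction. Section 4 treats congestion, and Section 5 treats the other two objectives. Section 6 gives the algorithm for capacities that are multiples of $d_{\max}$.

## 2. Two coloring problems

Let $H$ be a graph with $N$ vertices and chromatic number $\chi(H)$. A *$q$-coloring* is any map from its vertices to $\{1,\dots,q\}$. It is *proper* if no edge is monochromatic. It is *$\ell$-weak* if no clique on $\ell$ vertices is monochromatic.

**Theorem 2.** *a) (Zuckerman [15]) For every $\varepsilon>0$, it is NP-hard to approximate the number $\chi(H)$ within a factor $N^{1-\varepsilon}$.*

*b) (Feige, Halldórsson, Kortsarz, and Srinivasan [6]) For some $\eta>0$, it is NP-hard to distinguish 5-regular graphs with a proper 3-coloring from those in which every 3-coloring leaves at least a fraction $\eta$ of the edges monochromatic.*

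The next lemma is essentially the argument of Chekuri and Khanna [2]. We include a proof.

**Lemma 1.** *Fix $\ell\ge2$. Unless P = NP, no polynomial-time algorithm, given $H$ and $q\le N$, accepts whenever $H$ has a proper $q$-coloring and rejects whenever $H$ has no $\ell$-weak $q$-coloring.*

*Proof.* Suppose there is such an algorithm. Run it for $q=1,\dots,N$ and let $q^*$ be the smallest accepted value. Then $q^*\le\chi(H)$, and $H$ has an $\ell$-weak $q^*$-coloring.

Put $t=\lceil N^{1/\ell}\rceil$. By the bound of Erdős and Szekeres [4], a graph with at least $\binom{t+\ell-2}{\ell-1}$ vertices contains an $\ell$-clique or an independent set of size $t$. This binomial coefficient is at most $t^{\ell-1}$.

From each class of the weak coloring, remove independent sets of size $t$ until fewer than $t^{\ell-1}$ vertices remain. Give a new color to every removed set and to every remaining vertex. This yields
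$$\chi(H)\le N/t+q^*t^{\ell-1}\le2q^*t^{\ell-1}\le2^\ell N^{1-1/\ell}q^*.$$
For large $N$, the value $q^*$ thus approximates $\chi(H)$ within $N^{1-1/(2\ell)}$. Theorem 2 a) implies P = NP. □

## 3. The basic construction

Fix integers $K\ge2$, $p\ge1$, and $\ell\ge2$. Given a graph $H$ on $\{1,\dots,N\}$ and a number of colors $q\le N$, we build an instance $I(H,q)$. Every edge has capacity
$$u:=pK+1.$$
There are *large* commodities of demand $K$ and *small* commodities of demand 1. We give each edge a reference orientation for the analysis, but paths may traverse it either way.

**Blocks.** For every vertex $v$ of $H$ there is a *block* $B_v$. It consists of two vertices $a_v,b_v$ and $q$ internally disjoint paths from $a_v$ to $b_v$, called *lanes*. Let $C_1,\dots,C_r$ be the $\ell$-cliques of $H$ containing $v$, where $r=0$ is allowed. Lane $j$ is the path
$$a_v,\ x_0,\ z(v,C_1,j),\ x_1,\ z(v,C_2,j),\ \dots,\ z(v,C_r,j),\ x_r,\ b_v,$$
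oriented from left to right. The vertices $x_0,\dots,x_r$ belong to this lane alone and are called *ports*. The vertices $z(v,C,j)$ are called *checkpoints*.

**Feeders.** There is one edge from $s$ to each $a_v$. There are $2u$ parallel edges from $s$ to each port.

**Chains.** For every $\ell$-clique $C=\{v_1<\dots<v_\ell\}$ and every color $j$, the *chain* $(C,j)$ is the sequence
$$s,\ z(v_1,C,j),\ z(v_2,C,j),\ \dots,\ z(v_\ell,C,j).$$
Consecutive vertices are joined by $2K$ parallel edges, oriented from left to right. Each checkpoint lies on exactly one chain.

Feeders and chain edges are called *rigid*.

**Commodities.** The commodities are located as follows.

| location | commodities |
|---|---|
| each $a_v$ | $p-1$ large |
| each $b_v$ | $1$ large |
| each port | $2up$ large |
| each checkpoint | $2u$ small |
| the last checkpoint of each chain | in addition, $2Kp$ large |

Since $K$, $p$, and $\ell$ are fixed, the instance can be built in polynomial time. Subdividing every edge gives an equivalent instance on a simple graph.

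Let $T_v$ be the set of vertices in the blocks $B_v,\dots,B_N$. For a $q$-coloring $\varphi$ of $H$, define $g_\varphi$ to be $p$ on every rigid edge, $1$ on lane $\varphi(v)$ of each block $B_v$, and $0$ elsewhere.

**Lemma 2.** *a) With respect to the reference orientation, $g_\varphi$ is a flow from $s$ that delivers one unit for each large commodity.*

*b) All edges of $\delta(T_v)$ are rigid and point into $T_v$. Exactly $p\,|\delta(T_v)|$ large commodities are located in $T_v$.*

*c) Every rigid edge with its head in $B_v$ belongs to $\delta(T_v)$.*

*Proof.* The vertex $a_v$ receives $p$ units and passes on one, which reaches $b_v$. At every inner vertex of a lane, the two lane edges carry the same value. A port receives $2up$ units from its feeders. A checkpoint receives $2Kp$ units along its chain and passes them on unless it is the last one. This proves a).

Lane edges stay inside a block. A rigid edge leads from $s$ to a block, or from a block to one of larger index. This gives c) and the first claim of b). The second claim follows by evaluating $g_\varphi$ on $\delta(T_v)$. □

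**Lemma 3.** *If $H$ has a proper $q$-coloring, then $I(H,q)$ has a feasible unsplittable flow.*

*Proof.* Let $\varphi$ be a proper coloring. Route the large commodities along a path decomposition of the integral acyclic flow $g_\varphi$. This leaves capacity 1 on every rigid edge, $u-K$ on the edges of the chosen lanes, and $u$ on all other lane edges.

Call a checkpoint *active* if it lies on a chosen lane. An inactive checkpoint receives $u$ small commodities from each of its two neighboring ports. An active checkpoint receives $u-K$ from each of them. A port passes on at most $2u$ small commodities, and these reach it on distinct feeders.

Each active checkpoint still needs $2K$ small commodities. We send them from $s$ along its chain, on $2K$ edge-disjoint paths. The vertices of a clique have distinct colors under $\varphi$, so each chain contains at most one active checkpoint. Hence each chain edge carries at most one small commodity, and the flow is feasible. □

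For the converse, consider paths for some or all of the large commodities. Let $g(e)$ be the number of these paths that traverse $e$ along its orientation, minus the number that traverse it in the opposite direction. Call a block *regular* if all large commodities located in it are routed and $g(e)=p$ for every rigid edge with an endpoint in it.

**Lemma 4.** *Every regular block has a lane each of whose edges carries a large commodity.*

*Proof.* Let $B_v$ be regular. At each of its vertices, the net inflow of $g$ equals the number of large commodities located there. At ports and checkpoints, the rigid edges contribute exactly this amount. Therefore $g$ is constant along each lane.

At $a_v$, the feeder contributes $p$, while $p-1$ large commodities are located there. So the values of $g$ on the $q$ lanes are integers with sum 1. One of them is at least 1. □

Lemma 4 does not assert that one commodity follows the whole lane. Large commodities may exchange their routes at ports and checkpoints without affecting the argument.

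## 4. Minimizing congestion

In this section we take $\ell=K^2$.

**Lemma 5.** *If $I(H,q)$ has an unsplittable flow in which every load is less than $u+K-1$, then $H$ has an $\ell$-weak $q$-coloring.*

*Proof.* Since $u+K-1=(p+1)K$, every edge carries at most $p$ large commodities. In particular, $g(e)\le p$. By Lemma 2 b),
$$\sum_{e\in\delta(T_v)}g(e)=p\,|\delta(T_v)|\qquad\text{for all }v.$$
Thus $g(e)=p$ on each of these cuts, and by Lemma 2 c) on every rigid edge. All blocks are therefore regular. Let $\varphi(v)$ be the index of a lane of $B_v$ given by Lemma 4.

Suppose that all vertices of an $\ell$-clique $C$ receive the same color $j$. Let
$$Z=\{z(v,C,j):v\in C\}.$$
The small commodities located in $Z$ have total demand $2\ell u$. The cut $\delta(Z)$ consists of $2\ell$ lane edges and the $2K$ chain edges between $s$ and the first checkpoint.

Each of these lane edges carries a large commodity, so its load from small commodities is less than $u-1$. Each of these chain edges carries $p$ large commodities, so its load from small commodities is less than $K$. The small demand that enters $Z$ is therefore less than
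$$2\ell(u-1)+2K^2=2\ell u.$$
This is a contradiction, so $\varphi$ is $\ell$-weak. □

The proof remains valid if the small commodities may be split arbitrarily.

**Theorem 3.** *Fix integers $K\ge2$ and $p\ge1$. Consider instances on simple undirected graphs with all capacities equal to $u=pK+1$ and all demands in $\{1,K\}$. Unless P = NP, no polynomial-time algorithm distinguishes the following cases.*

*(i) There is a feasible unsplittable flow.*

*(ii) Every unsplittable flow has an edge of load at least $u+K-1$.*

*Consequently, unless P = NP, the smallest additive violation of capacities that can be guaranteed in polynomial time on the feasible instances of this class is exactly $K-1$.*

*Proof.* By Lemma 3, a proper $q$-coloring of $H$ puts $I(H,q)$ in case (i). By Lemma 5, the absence of an $\ell$-weak $q$-coloring puts it in case (ii). Lemma 1 gives the first statement.

An algorithm with violation less than $K-1$ would distinguish the two cases. Conversely, a feasible instance has a feasible integral splittable flow, which a maximum flow computation finds. Theorem 1 c) rounds it with violation at most $K-1$. □

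**Corollary 1.** *Let $p\ge1$ be an integer. On undirected instances with $d_{\max}\le u_{\min}/p$, congestion can be approximated within $1+1/p$. Unless P = NP, even the optimal value cannot be approximated within a smaller constant. The lower bound holds for uniform capacities and two demand values, one dividing the other.*

*Proof.* Let $\alpha\ge1$ be the minimum congestion of a splittable flow. Theorem 1 b) gives loads at most
$$\alpha u_e+u_e/p\le(1+1/p)\,\alpha u_e.$$
This is the upper bound of [3].

The instances of Theorem 3 satisfy $d_{\max}\le u_{\min}/p$. Their optimal congestion is 1 in case (i) and at least $(p+1)K/(pK+1)$ in case (ii). The latter tends to $1+1/p$ as $K\to\infty$. □

**Corollary 2.** *Unless P = NP, on undirected instances with costs and $d_{\max}\le u_{\min}$, no polynomial-time algorithm approximates congestion within a constant below 2, whatever violation of the budget it is allowed. In particular, the factor 2 of [13, Theorem 5] for demands forming a divisibility chain is optimal.*

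*Proof.* Apply Corollary 1 with $p=1$ and all costs equal to zero. □

Lower bounds for undirected graphs carry over to directed ones by the usual gadget. Replace an edge $vw$ by two new vertices $x,y$ and the arcs $vx,wx,xy,yv,yw$, all with the capacity of $vw$.

## 5. Minimizing the number of rounds and maximum routable demand

We now take $K=2$, $p=1$, $\ell=2$, and $q=3$, so that $u=3$. Let $H$ be 5-regular. A greedy coloring partitions its vertices into at most six independent sets. We number the vertices so that each of these sets is an interval.

Each block has 18 ports and 15 checkpoints, and there are $15N/2$ chains. Hence $I(H,3)$ has $k=(1+108+90+30)N=229N$ commodities.

**Lemma 6.** *If all but $\mu$ commodities of $I(H,3)$ can be routed feasibly, then $H$ has a 3-coloring with at most $65\mu$ monochromatic edges.*

*Proof.* Consider the at most six cuts $\delta(T_v)$ for which $v$ is the first vertex of an interval. The endpoints of an edge of $H$ lie in different intervals. Hence these cuts together contain all rigid edges.

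Feasibility gives $g(e)\le1$ on every edge. By Lemma 2 b), each of the cuts satisfies
$$\sum_{e\in\delta(T_v)}\bigl(1-g(e)\bigr)\le\mu.$$
So at most $6\mu$ rigid edges have $g(e)\ne1$.

Call a block *spoiled* if it contains an endpoint of such an edge or the sink of an omitted commodity. At most $13\mu$ blocks are spoiled. All other blocks are regular, and we color their vertices of $H$ according to Lemma 4. We color the remaining vertices arbitrarily.

Suppose an edge $C=\{v,w\}$ of $H$ is monochromatic in color $j$, while neither $B_v$ nor $B_w$ is spoiled. All 12 small commodities located in $Z=\{z(v,C,j),z(w,C,j)\}$ are routed. The cut $\delta(Z)$ has four lane edges and four chain edges. Each carries a large commodity and so has room for only one small commodity. This is a contradiction.

Every monochromatic edge thus has an endpoint whose block is spoiled. There are at most $5\cdot13\mu$ such edges. □

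Let $\eta$ be the constant of Theorem 2 b) and put $\gamma=\eta/(26\cdot229)$. In the negative case of that theorem, every coloring has at least $5\eta N/2$ monochromatic edges. Lemma 6 then gives $\mu\ge\eta N/26=\gamma k$. Together with Lemma 3, this shows that it is NP-hard to distinguish the following cases:

(A) all commodities of $I(H,3)$ can be routed feasibly;

(B) at most $(1-\gamma)k$ of them can be routed feasibly.

**Theorem 4.** *There is a constant $\gamma>0$ with the following property. Unless P = NP, for no constant $c$ does a polynomial-time algorithm route every instance in at most $(1+\gamma)\,\mathrm{OPT}+c$ rounds. This holds for undirected graphs with all capacities equal to 3 and all demands in $\{1,2\}$.*

*Proof.* Modify $I(H,3)$ as follows. Move each large commodity to a new vertex of its own, joined to its old sink by one edge. Move the six small commodities of each checkpoint to a common new vertex, joined to the checkpoint by two parallel edges. All new edges have capacity 3. Finally, replace every commodity by $R$ copies.

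In case (A), repeating a feasible flow routes everything in $R$ rounds.

In any feasible round, the new edges admit at most one copy of each large commodity and at most six small commodities per checkpoint. Deleting the last edge of each path therefore gives a feasible routing of a subset of the commodities of $I(H,3)$. In case (B), a round thus contains at most $(1-\gamma)k$ of the $Rk$ commodities, and at least $R/(1-\gamma)$ rounds are needed.

Since $1/(1-\gamma)>1+\gamma$, we can choose a constant $R$ with $R/(1-\gamma)>(1+\gamma)R+c$. The assumed algorithm would then distinguish (A) from (B). □

The total demand of $I(H,3)$ is at most $2k$. In case (B), demand at least $\gamma k$ must be omitted. This gives the following result.

**Corollary 3.** *On the class of instances in Theorem 4, it is NP-hard to approximate the maximum routable demand with performance guarantee greater than $1-\gamma/2$.*

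## 6. Capacities that are multiples of the maximum demand

The additional unit in the capacity $pK+1$ is essential for Theorem 3. Without it, small commodities can absorb half of the rounding error of the large ones by using edges in the reverse direction.

**Theorem 5.** *Consider an undirected instance that has a feasible splittable flow and whose capacities are multiples of $D=d_{\max}$.*

*a) If every demand other than $D$ is at most $d'$, then an unsplittable flow with loads less than $u_e+D/2+d'$ can be computed in polynomial time.*

*b) If $D=K$ is an integer and all demands lie in $\{1,K\}$, then loads at most $u_e+\lfloor K/2\rfloor$ can be achieved in polynomial time.*

*Proof.* Compute a feasible acyclic splittable flow $f$ and orient the edges along it. Call the commodities of demand $D$ large and the others small. Path decomposition gives
$$f=Dy+z,\qquad y,z\ge0,$$
where $y$ delivers one unit for each large commodity and $z$ satisfies the small demands.

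By Theorem 1 a), there is an integral flow $g\le\lceil y\rceil$ with the same demands as $y$. Route the large commodities along a path decomposition of $g$. Since $Dy(e)\le u_e$ and $D$ divides $u_e$, we have
$$Dg(e)\le u_e.\tag{1}$$

The vector $h=D(g-y)$ is a signed circulation with $h(e)<D$. Hence $z'=z-h/2$ satisfies the small demands, where a negative value means flow against the orientation. If $z'(e)\ge0$, then
$$Dg(e)+|z'(e)|=f(e)+h(e)/2.$$
If $z'(e)<0$, then $|z'(e)|\le h(e)/2$, and (1) applies. In both cases,
$$Dg(e)+|z'(e)|\le u_e+h(e)/2.\tag{2}$$
Reorient the edges along $z'$ and apply Theorem 1 b) to $|z'|$. This proves a).

For b), choose $f$ and its path decomposition to be integral. Then $h$ is integral, so $h(e)\le K-1$. By (2), $|z'(e)|$ is at most the integer $u_e+\lfloor K/2\rfloor-Kg(e)$. Theorem 1 a) routes the unit demands within these bounds. □

Part b) is tight relative to the splittable flow. Join $s$ to a vertex $t$ by $K$ paths $s,v_i,t$ with edges of capacity $K$. Locate $K-1$ unit commodities at each $v_i$ and one commodity of demand $K$ at $t$. Spreading the large commodity evenly gives a feasible splittable flow. In an unsplittable flow, it occupies both edges at some $v_i$. One of these edges also carries at least $\lceil(K-1)/2\rceil=\lfloor K/2\rfloor$ unit commodities.

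## 7. Further remarks

For feasible undirected instances with demands $1$ and $K$, uniform capacity $K$ allows congestion at most $3/2$ in polynomial time. With uniform capacity $K+1$, congestion below $2K/(K+1)$ cannot be guaranteed unless P = NP. It would be interesting to know the exact additive threshold for every residue of the capacity modulo $K$. A related question is the best ratio in undirected graphs under the assumption $d_{\max}\le u_{\min}/p$ when $p$ is not an integer.

With a hard budget, $d_{\max}\le u_{\min}$, and general demand values, the best ratio for congestion lies between 2 and the value 3 from [13]. Our reduction cannot go beyond 2, since it uses no costs. We have made no attempt to optimize the constant $\gamma$ in Theorem 4.
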